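# A Sharp Threshold for Size-Independent Synchronization on Time-Varying Large-Degree Networks with Stochastic Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear matrix inequalities can certify multi-agent systems of any size whose packets arrive independently with probability $p$ and whose topology switches among undirected graphs with nonzero Laplacian eigenvalues in $[\underline\lambda,\bar\lambda]$. This paper determines how unstable the agents may be before no protocol at all keeps every agent's disagreement and input bounded in mean square, uniformly in the network size. The agents are identical, linear and stabilizable. They measure their own state, are driven by independent noise and an unknown common disturbance, and may send packets of any length. For sufficiently large $\underline\lambda$ and $\bar\lambda-\underline\lambda>12\sqrt{\bar\lambda}$, the critical squared spectral radius is, up to an arbitrarily small error,
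$$\min\Big\{1+p\underline\lambda,\ \Big(\frac{\bar\lambda+\underline\lambda}{\bar\lambda-\underline\lambda}\Big)^2\Big\}.$$
In this regime, packet loss and switching thus impose separate limits that do not compound. Explicit non-asymptotic bounds are also given, and the threshold is compared with the known matrix inequality on a first-order example.

## 1. Introduction

A controller for a large multi-agent system (MAS) should perform equally well however many agents take part. The decomposable systems framework of Massioni and Verhaegen (2009) supports this goal by reducing the analysis to conditions of the size of one agent. Hespe and Werner (2023) showed that such linear matrix inequalities (LMIs) remain valid when Bernoulli packet loss is combined with arbitrary switching of the topology. The network enters their test through three numbers: the transmission probability $p$ and the Laplacian eigenvalue bounds $\underline\lambda$ and $\bar\lambda$.

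If the test fails, the cause may be the Lyapunov function, the controller structure, or the network itself. For a single control loop, critical transmission probabilities identify the limit set by the channel (Schenato et al., 2007). The current paper finds the corresponding limit for switching networks of large degree.

Related conditions are known for fixed controller structures. For single-input agents with a static gain on a constant lossless graph, You and Xie (2011) showed that consensus requires the product of the unstable pole magnitudes to lie below $(\bar\lambda+\underline\lambda)/(\bar\lambda-\underline\lambda)$, and that this is sufficient. Li and Chen (2017) gave a sufficient condition for independently fading links and left its conservatism for unstable agents open. Xu et al. (2018) treat Markovian loss. Limits of relative feedback in large lossless networks are studied by Bamieh et al. (2012) and Jensen and Bamieh (2020). Here the protocol may be nonlinear and dynamic, and it may relay information.

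This freedom turns the problem into one about flooding. Without loss, the growth of a small set is governed by the expansion bound of Tanner (1984). Flooding on random dynamic graphs is analysed by Clementi et al. (2015). Sharp constants for rumour spreading with transmission failures are known on complete graphs and nearly regular expanders (Daknama et al., 2019; Doerr and Kostrygin, 2023), and we borrow from that literature the division into a growth phase and a shrinking phase. What is needed here is the sharp rate at an arbitrary eigenvalue ratio.

There are three results. Theorem 1 gives this flooding rate for large $\underline\lambda$. Theorem 2 gives explicit sufficient and necessary conditions for size-independent performance. Theorem 3, the main result, combines them into the threshold stated in the abstract. Section 2 introduces the model, Section 3 presents the theorems, Section 4 treats an example, and Section 5 concludes. The longer proofs are in the appendices.

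## 2. Problem Setup

### 2.1 Notation & Definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_1$ for the 1-norm and $\|\cdot\|_F$ for the Frobenius norm. Scalar functions and inequalities apply to vectors entrywise, and $x_+=\max\{x,0\}$. The all-ones vector is $\mathbf 1$, and $\mathbf 1_S$ is the indicator of a set $S$.

Graphs are simple and undirected with vertex set $\{1,\dots,N\}$. Their Laplacians $L$ have eigenvalues $0=\lambda_1\le\dots\le\lambda_N$. For a nonempty vertex set $S$, let
$$D(S):=\frac1{|S|}-\frac1N=\min\big\{\|y-\mathbf 1/N\|^2:\ \mathbf 1^Ty=1,\ \operatorname{supp}y\subseteq S\big\}.\tag{1}$$

### 2.2 Stochastic Packet Loss as a Flooding Process

Fix $0<\underline\lambda<\bar\lambda$ and $p\in(0,1]$. The network model follows Hespe and Werner (2023).

**Assumption 1.** The topology is an arbitrary deterministic sequence of *admissible* graphs, that is, graphs with $\underline\lambda\le\lambda_2$ and $\lambda_N\le\bar\lambda$.

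**Assumption 2.** At time $k$, agent $i$ receives the packet of its neighbour $j$ if $\alpha_k^{ij}=1$, which has probability $p$. The pairs $(\alpha^{ij}_k,\alpha^{ji}_k)$ are mutually independent over edges and times.

In an admissible graph, $\underline\lambda\le N$, all degrees are at most $\bar\lambda$, and at least $\underline\lambda|S|(N-|S|)/N$ edges leave any set $S$. If $N>\bar\lambda$, the graph is not complete, so all degrees are at least $\underline\lambda$ (Fiedler, 1973).

Set $S_0^{i,k}=\{i\}$, and obtain $S^{i,k}_{t+1}$ by adding to $S_t^{i,k}$ every agent whose packet reaches that set at time $k-t$. Then $S_t^{i,k}$ consists of the agents from which information can reach agent $i$ in the last $t$ steps.

As a function of $t$, this is a Markov chain. A vertex with $l$ neighbours in the current set joins it with probability $1-(1-p)^l$, independently of the other vertices. We call such a chain $(S_t)$, run along any sequence of admissible graphs, a *flooding process*. Its law does not depend on the correlation between $\alpha^{ij}_k$ and $\alpha_k^{ji}$.

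### 2.3 Agents and Protocols

The agents have the dynamics
$$x^i_{k+1}=Ax^i_k+Bu^i_k+w^i_k+r_k,\qquad x_0^i=0,\tag{2}$$
where $(A,B)$ is stabilizable and $A$ has spectral radius $\rho$. The $w_k^i$ are standard Gaussian vectors, independent of each other and of the losses. The common disturbance $r$ is an arbitrary deterministic sequence unknown to the agents.

A *protocol* is any measurable rule of the following kind. At time $k$, each agent measures its state and sends a packet computed from its label, its measurements and the packets it received earlier. It then computes $u_k^i$, using also the packets just received. With $\bar x_k$ the average state, the costs are
$$J:=\sup\,\max_i\,\mathbb E\big[\|x^i_k-\bar x_k\|^2+\|u^i_k\|^2\big],\qquad \bar J:=\sup\frac1N\sum_i\mathbb E\big[\|x^i_k-\bar x_k\|^2+\|u^i_k\|^2\big].$$
The suprema run over all $N$, graph sequences, $r$ and $k$. Thus $J<\infty$ is a size-independent guarantee for every agent, while $\bar J\le J$ is the white-noise form of the squared $H_2$-norm per agent.

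Laplacian feedback does not react to $r$. The role of $r$ is to exclude the trivial solution in which each agent stabilizes itself, since that would need unbounded inputs.

**Lemma 1.**

(i) Suppose there are constants $C$ and $\mu>\rho^2$ such that every flooding process started at one vertex satisfies $\mathbb E D(S_t)\le C\mu^{-t}$. Then some protocol has $J<\infty$.

(ii) Suppose a protocol has $\bar J<\infty$. Fix a graph sequence, draw $r_0\sim\mathcal N(0,\sigma^2I)$ independently, and set $r_l=0$ for $l\ge1$. If $S_k^{i,k}$ and $S_k^{j,k}$ are disjoint for every loss pattern, then
$$\liminf_{\sigma\to\infty}\mathbb E\|x^i_{k+1}-x^j_{k+1}\|^2\ge\rho^{2k}\,\mathbb E\big[1/|S_k^{i,k}|\big].$$

*Proof.* (i) At time $l+1$, agent $j$ can compute $v_l^j=w^j_l+r_l$ from (2). Let all agents forward all such values, tagged with $j$ and $l$. Define
$$\hat\xi^i_k=\sum_{t=1}^kA^{t-1}\frac1{|S_t^{i,k}|}\sum_{j\in S_t^{i,k}}v^j_{k-t},\qquad \xi_k=\sum_{t=1}^kA^{t-1}\frac1N\sum_{j=1}^Nv^j_{k-t}.$$
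Agent $i$ knows $\hat\xi_k^i$ at time $k$. The error $e_k^i=\xi_k-\hat\xi^i_k$ does not involve $r$, and
$$\mathbb E\|e^i_k\|^2=\sum_{t=1}^k\|A^{t-1}\|_F^2\,\mathbb ED(S_t^{i,k})$$
is uniformly bounded.

Choose $F$ with $A+BF$ Schur stable and apply $u^i_k=F(x_k^i-\hat\xi^i_k)$. With $\tilde x^i_k=x^i_k-\xi_k$ and $\bar w_k$ the average noise,
$$\tilde x^i_{k+1}=(A+BF)\tilde x^i_k+BFe_k^i+w^i_k-\bar w_k.$$
By Minkowski's inequality, $\tilde x^i_k$ is uniformly bounded in mean square. Hence so are $x_k^i-\bar x_k$ and $u^i_k=F(\tilde x^i_k+e^i_k)$.

(ii) Condition on one of the finitely many loss patterns up to time $k$ that have positive probability. The conditional second moments of the inputs are bounded uniformly in $\sigma$. Put $S=S_k^{i,k}$ and
$$e=\sigma^{-2}r_0-\sum_{h\in S}w_0^h,\qquad \mathbb E[ee^T]=(|S|+\sigma^{-2})I.$$
The state $x^i_{k+1}$ depends on the disturbances at time $0$ only through $w_0^h+r_0$, $h\in S$. These Gaussian vectors are uncorrelated with $e$, so $x^i_{k+1}$ is independent of $e$. By disjointness, $x^j_{k+1}$ is independent of $(w_0^h)_{h\in S}$. Therefore
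$$\mathbb E\big[(x^j_{k+1}-x^i_{k+1})e^T\big]=\sigma^{-2}\mathbb E\big[x^j_{k+1}r_0^T\big]=A^k+O(1/\sigma),$$
where the input terms are bounded by Cauchy–Schwarz. Bessel's inequality gives
$$\mathbb E\|x^j_{k+1}-x^i_{k+1}\|^2\ge\frac{\|A^k+O(1/\sigma)\|_F^2}{|S|+\sigma^{-2}}.$$
Average over the patterns and use $\|A^k\|_F\ge\rho^k$. ∎

## 3. Robust Performance Limits

By Lemma 1, the achievable performance depends on how fast the flooding process grows. The relevant rate is
$$m:=\min\Big\{1+p\underline\lambda,\ \Big(\frac{\bar\lambda+\underline\lambda}{\bar\lambda-\underline\lambda}\Big)^2\Big\}.\tag{3}$$
The first term is the growth factor when each vertex has $\underline\lambda$ new neighbours. The second is the Laplacian form of Tanner's bound for small sets without loss.

### 3.1 Growth of the Flooding Process

**Theorem 1.** For real numbers $\theta>1$ and $1<\mu<\theta^2$ there is $\lambda_0=\lambda_0(\mu,\theta)$ with the following property. If $\underline\lambda\ge\lambda_0$ and $m\ge\theta^2$, then every flooding process started at a nonempty set satisfies
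$$\mathbb ED(S_t)\le C\mu^{-t}\qquad\text{for all }t\ge0,$$
where $C$ depends only on $\mu$, $\theta$, $\underline\lambda$ and $\bar\lambda$.

*Proof.* See Appendix A. ∎

A one-step estimate of $|S_t|$ cannot give this rate. When the two terms in (3) are equal, a set may have barely more neighbours than Tanner's bound requires, and a fixed fraction of them is missed. The proof instead tracks a concave functional of the membership probabilities (Lemma 2).

### 3.2 Application to Multi-Agent Systems

The first MAS result is non-asymptotic. Define $m_{\rm LMI}$ by
$$\frac1{m_{\rm LMI}}:=\min_{\kappa}\ \max_{\lambda\in\{\underline\lambda,\bar\lambda\}}\big[(1-\kappa p\lambda)^2+2\kappa^2p(1-p)\lambda\big].\tag{4}$$
The bracket is the expression that occurs in the conditions of Li and Chen (2017) and, for scalar agents, of Hespe and Werner (2023).

**Theorem 2.** Consider the MAS (2) under Assumptions 1 and 2.

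(i) We have $m_{\rm LMI}\ge1+(m-1)/3$. If $\rho^2<m_{\rm LMI}$, some protocol has $J<\infty$.

(ii) Suppose $\Delta:=12\sqrt{\bar\lambda}<\bar\lambda-\underline\lambda$, and put
$$m_1=1+p(\underline\lambda+\Delta),\qquad m_2=\Big(\frac{\bar\lambda+\underline\lambda}{\bar\lambda-\underline\lambda-\Delta}\Big)^2.$$
If $\rho^2>\min\{m_1,m_2\}$, every protocol has $J=\infty$. If $\rho^2>\min\{m_1,m_2^2\}$, every protocol has $\bar J=\infty$.

*Proof.* See Appendix B. ∎

Theorem 1 closes the gap between these bounds on $J$ when the degrees are large.

**Theorem 3.** Consider the MAS (2) under Assumptions 1 and 2, and let $\varepsilon>0$. There is $\lambda_0$, depending only on $\rho$ and $\varepsilon$, such that the following holds whenever $\underline\lambda\ge\lambda_0$, $\bar\lambda-\underline\lambda>12\sqrt{\bar\lambda}$ and $p\in(0,1]$.

(i) If $\rho^2\le m-\varepsilon$, some protocol has $J<\infty$.

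(ii) If $\rho^2\ge m+\varepsilon$, every protocol has $J=\infty$.

*Proof.* (i) For $\rho<1$, apply Lemma 1(i) with $\mu=1$. Otherwise, combine that lemma with Theorem 1 for $\mu=\rho^2+\varepsilon/2$ and $\theta^2=\rho^2+\varepsilon$.

(ii) Decreasing $\bar\lambda$ only removes admissible graphs, so it suffices to prove the claim for a smaller $\bar\lambda$.

If $1+p\underline\lambda\le\rho^2-\varepsilon$, replace $\bar\lambda$ by $\min\{\bar\lambda,2\underline\lambda\}$. Then $p\Delta\le17\rho^2/\sqrt{\underline\lambda}$, so $m_1<\rho^2$ for large $\underline\lambda$.

Otherwise, decrease $\bar\lambda$ until the second term of (3) equals $\rho^2-\varepsilon$. This fixes $\bar\lambda/\underline\lambda$, so $m_2\to\rho^2-\varepsilon$ as $\underline\lambda\to\infty$.

In both cases $\Delta<\bar\lambda-\underline\lambda$ still holds for large $\underline\lambda$, and Theorem 2(ii) applies. ∎

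**Remark 1.** The two terms of (3) agree at
$$p_c=\frac{4\bar\lambda}{(\bar\lambda-\underline\lambda)^2}.$$
Below $p_c$, the threshold does not depend on $\bar\lambda$. Above $p_c$, it equals that of a lossless network. At a fixed eigenvalue ratio, $p_c$ corresponds to a bounded expected number of received packets per agent and step, however large the degree is.

**Remark 2.** The protocol of Lemma 1(i) uses no knowledge of $N$, $p$ or the graphs, but it needs labels and packets of unbounded length. The impossibility statements hold, with the same proof, even if the agents know $N$, the graph sequence and all losses in advance.

**Remark 3.** The LMIs of Hespe and Werner (2023) are the same for constant and switching topologies, but the true limits differ. Take $p=1$ and a constant graph. Let $\pi_t$ be the degree-$t$ Chebyshev polynomial for $[\underline\lambda,\bar\lambda]$, normalized by $\pi_t(0)=1$. Inserting $y=\pi_t(L)\mathbf 1_{\{i\}}$ into (1) gives
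$$D(S_t)\le4\left(\frac{\sqrt{\bar\lambda}-\sqrt{\underline\lambda}}{\sqrt{\bar\lambda}+\sqrt{\underline\lambda}}\right)^{2t}.$$
For $\bar\lambda=4\underline\lambda$, constant graphs thus tolerate every $\rho<3$, whereas the large-degree limit under switching is $\rho=5/3$.

**Remark 4.** For $p\le p_c$, Theorem 3 also holds for $\bar J$, since only $m_1$ is used in the proof of (ii). For $p>p_c$, the results above bound the threshold for $\bar J$ from both sides but do not determine it.

## 4. Numerical Demonstration

### 4.1 First-Order Agents with Packet Loss

Let $A=\rho$ and $B=1$, and consider the static protocol
$$u^i_k=\rho\kappa\sum_{j}\alpha^{ij}_k\,(x_k^j-x^i_k),$$
where the sum runs over the current neighbours. In the notation of Hespe and Werner (2023), $A^d=\rho$, $A^c=-\rho\kappa$ and $A^p=0$. Their LMI on the disagreement space is feasible for some $\kappa$ exactly when $\rho^2<m_{\rm LMI}$.

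Take $\bar\lambda=3\underline\lambda$ and let $\underline\lambda\to\infty$ with $a=p\underline\lambda$ fixed. Then $m=\min\{1+a,4\}$. By (4), $m_{\rm LMI}$ tends to $1+a/2$ for $a\le1$ and to $(2a+1)^2/(a^2+4a+1)$ for $a\ge1$.

| $p\underline\lambda$ | 0.5 | 1 | 2 | 3 | 10 | 30 |
|---|---|---|---|---|---|---|
| $m$ | 1.5 | 2 | 3 | 4 | 4 | 4 |
| $m_{\rm LMI}$ | 1.25 | 1.5 | 1.92 | 2.23 | 3.13 | 3.64 |

For instance, $\rho^2=3.5$ can be handled once $p\underline\lambda>2.5$, while the LMI needs $p\underline\lambda>10+\sqrt{105}\approx20.2$.

### 4.2 Quantifying Conservatism

If $p$ and $\bar\lambda/\underline\lambda$ are fixed and $\underline\lambda\to\infty$, then $m_{\rm LMI}-m\to0$. In this limit, no protocol achieves $J<\infty$ for a larger range of scalar agents than the LMI certifies.

In general, the LMI covers at least one third of the range $m-1$ by Theorem 2(i), and this constant is sharp. Let $p\underline\lambda=\theta^2-1$ and $p\bar\lambda=(\theta+1)^2$, so that $m=\theta^2$, and let $p\to0$. The gain $\kappa=1/(\theta^2+\theta+1)$ equalizes the two limiting quadratics in (4) and lies between their minimizers, so it is optimal. Hence
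$$\frac{m_{\rm LMI}-1}{m-1}\to\frac{(\theta+1)^2}{3\theta^2+4\theta+2},$$
which tends to $1/3$ as $\theta\to\infty$.

## 5. Conclusions

For large $\underline\lambda$ and $\bar\lambda-\underline\lambda>12\sqrt{\bar\lambda}$, we determined which unstable agents admit a size-independent mean-square guarantee under packet loss and arbitrary switching. The threshold is the smaller of a packet-rate limit and an eigenvalue-ratio limit.

The value of $\lambda_0$ produced by the proof is large, so at moderate degrees only Theorem 2 applies. It remains open whether $\rho^2<m$ suffices at every degree, whether packets of bounded length can attain the threshold, and where the threshold for $\bar J$ lies above $p_c$.

## Appendix A. Proof of Theorem 1

Realize the flooding process with independent indicators for all directed edges and times. Put
$$a=\theta^2-1,\qquad b=(\theta+1)^2,\qquad\kappa=\frac1{\theta(\theta+1)}.$$
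The hypothesis $m\ge\theta^2$ gives $p\underline\lambda\ge a$ and $\bar\lambda/\underline\lambda\le b/a$. Discarding packets only shrinks $S_t$, so we may assume $p=a/\underline\lambda$. Then $p\bar\lambda\le b$.

For an admissible graph, let $W$ be $p$ times its adjacency matrix and let $\Lambda=pL$. Lemmas 2–4 assume $N>\bar\lambda$, so that the row sums $d_i$ of $W$ lie in $[a,b]$. Since $1-\kappa a=\kappa b-1=1/\theta$, every vector $z$ satisfies
$$\|(I-\kappa\Lambda)z\|^2\le\theta^{-2}\|z\|^2+(\mathbf 1^Tz)^2/N.\tag{5}$$

Let $\psi(x)=x-x^2/2$ on $[0,1]$ and $\psi(x)=1/2$ for $x\ge1$, and write $\Psi(f)=\sum_i\psi(f_i)$. This functional measures mass where $f$ is small and counts vertices where $f$ is saturated. The following inequality is the core of the proof.

**Lemma 2.** If $f\in[0,1]^N$ and $(I+W)f$ has at most $s$ nonzero entries, then
$$\Psi\big((I+W)f\big)\ge\theta^2\Big(\Psi(f)-\frac{s^2}{2N}\Big).$$

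*Proof.* Replace $f$ by a maximizer of the $C^1$ function
$$H(f)=\theta^2\Psi(f)-\Psi((I+W)f)$$
among the vectors in $[0,1]^N$ that vanish outside the original support. Put $z=\min\{(I+W)f,\mathbf 1\}$. Then $f\le z$, $\mathbf 1^Tz\le s$ and
$$\partial_iH=\theta^2(1-f_i)-\big((I+W)(\mathbf 1-z)\big)_i.$$
This derivative vanishes if $0<f_i<1$. If $f_i=1$, it is nonnegative by maximality and nonpositive by the formula. So whenever $f_i>0$,
$$\theta^2(1-f_i)=\big((I+W)(\mathbf 1-z)\big)_i=(1+d_i)(1-z_i)+(\Lambda z)_i.\tag{6}$$

For $x=((I+W)f)_i$ we have $\psi(x)=x(1-z_i)+z_i^2/2$. Summing over $i$ and using the symmetry of $W$ together with (6),
$$\Psi((I+W)f)=\theta^2\sum_if_i(1-f_i)+\tfrac12\|z\|^2.$$
Hence $H(f)=\tfrac12(\theta^2\|f\|^2-\|z\|^2)$.

We claim that $f_i\le z_i-\kappa(\Lambda z)_i$ whenever $f_i>0$. If $(\Lambda z)_i\le0$, this follows from $f\le z$. Otherwise, (6) and $1+d_i\ge\theta^2$ give $f_i\le z_i-\theta^{-2}(\Lambda z)_i$, and $\kappa\le\theta^{-2}$.

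Thus $\|f\|\le\|(I-\kappa\Lambda)z\|$, and (5) yields $H(f)\le\theta^2s^2/(2N)$. ∎

Next we compare the process with a deterministic recursion. With $W_t$ the matrix of step $t$, define
$$\Phi_t(g)_i=g_i\exp\big(-(W_t(\mathbf 1-g))_i\big),\qquad g\in[0,1]^N.$$
The Jacobian of $\Phi_t$ lies entrywise between $0$ and $I+W_t$. Hence $\Phi_t$ is monotone and $(1+b)$-Lipschitz in the 1-norm. For a deterministic set $S_0$, put
$$g_0=\mathbf 1-\mathbf 1_{S_0},\qquad g_{t+1}=\Phi_t(g_t),\qquad\omega=\min\{|S_0|,N-|S_0|\}.$$

**Lemma 3.** For all $T\ge0$,
$$\operatorname{Var}|S_T|\le(1+b)^{3T}\omega,\qquad N-\mathbb E|S_T|\le\|g_T\|_1+pT(1+b)^{3T}\omega.$$

*Proof.* Given $S_t$, the number of new vertices has mean and variance at most $b|S_t|$. So one step multiplies $\mathbb E|S_t|$ by at most $1+b$, and $\mathbb E|S_t|^2$ by at most $(1+b)^3$.

The Efron–Stein inequality (Boucheron et al., 2013) gives
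$$\operatorname{Var}|S_T|\le p\sum_e\mathbb E[\Delta_e^2],$$
where $\Delta_e$ is the change in $|S_T|$ when indicator $e$ is switched from $0$ to $1$. An indicator of step $t$ matters only if it can add an outside vertex to $S_t$. The expected number of these is at most $\bar\lambda(1+b)^t\omega$. For each of them, $\Delta_e$ is at most the size of the flood from that vertex over the remaining $T-t-1$ steps, which is independent of $S_t$. Thus
$$\operatorname{Var}|S_T|\le b\,\omega\sum_{t<T}(1+b)^{t+3(T-t-1)}\le(1+b)^{3T}\omega.$$

For the second claim, let $Z=\mathbf 1_{S_t}$, $\pi_t=\mathbf 1-\mathbb EZ$ and $Y=W_tZ$. Then $\pi_{t+1,i}\le\mathbb E[(1-Z_i)e^{-Y_i}]$. Expanding the exponential around $\mathbb EY_i$, with second derivative at most $1$, gives
$$\pi_{t+1,i}\le\Phi_t(\pi_t)_i+|\operatorname{Cov}(Z_i,Y_i)|+\tfrac12\operatorname{Var}Y_i.$$
The $Z_i$ are increasing functions of independent indicators. By Harris' inequality (Boucheron et al., 2013), all $\operatorname{Cov}(Z_i,Z_j)$ are nonnegative, and they sum to $\operatorname{Var}|S_t|$. The entries of $W_t$ and $W_t^2$ are at most $p$ and $pb$, respectively. The error terms therefore sum to at most $p(1+b)\operatorname{Var}|S_t|$.

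Monotonicity and the Lipschitz bound now give
$$\|(\pi_{t+1}-g_{t+1})_+\|_1\le(1+b)\|(\pi_t-g_t)_+\|_1+p(1+b)^{3t+1}\omega.$$
Iterating from $\pi_0=g_0$ proves the claim. ∎

**Lemma 4.** There are $C_\theta$ and an integer $q\ge1$, both depending only on $\theta$, with the following property. For each positive multiple $T$ of $q$, there is $\delta=\delta(\theta,T,\bar\lambda)\in(0,1/2)$ such that:

(a) If $|S_0|\le\delta N$, then $N-\|g_T\|_1\ge\theta^{2T}\omega/(16T)$.

(b) If $|S_0|\ge(1-\delta)N$, then $\|g_T\|_1\le C_\theta T\theta^{-2T}\omega$.

*Proof.* (a) Put $f_t=\mathbf 1-g_t$, $\eta=1/(2T)$ and $\phi_t=\min\{f_t/\eta,\mathbf 1\}$. From $f_{t+1}\ge\mathbf 1-\exp(-(I+W_t)f_t)$ and $1-e^{-\eta x}\ge(1-\eta)\eta x$ on $[0,1]$, we obtain
$$\phi_{t+1}\ge(1-\eta)\min\{(I+W_t)\phi_t,\mathbf 1\}.$$
Up to time $T$, all supports have size at most $s=(1+\bar\lambda)^T\omega$. Concavity of $\psi$ and Lemma 2 give
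$$\Psi(\phi_{t+1})\ge(1-\eta)\theta^2\Big(\Psi(\phi_t)-\frac{s^2}{2N}\Big).$$
Since $\Psi(\phi_0)=\omega/2$ and $(1-\eta)^T\ge1/2$,
$$\theta^{-2T}\Psi(\phi_T)\ge\frac\omega4-\frac{Ts^2}{2N}\ge\frac\omega8,$$
provided $4T(1+\bar\lambda)^{2T}\delta\le1$. The claim follows from $\|f_T\|_1\ge\eta\Psi(\phi_T)$.

(b) Put $y_t=(g_t-\kappa\mathbf 1)_+$. Suppose $y_{t+1,i}>0$, and let $x=(W_t(\mathbf 1-g_t))_i$. Then
$$y_{t,i}-y_{t+1,i}=g_{t+1,i}(e^x-1)\ge\kappa x\ge\kappa(\Lambda_ty_t)_i,$$
where the last step uses $1-g_{t,j}\ge y_{t,i}-y_{t,j}$. Hence $\|y_{t+1}\|\le\|(I-\kappa\Lambda_t)y_t\|$. The support of $y_t$ has size at most $\delta N$. For small $\delta$, (5) and Cauchy–Schwarz therefore give
$$\|y_t\|^2\le(\theta^{-2}+\delta)^t\omega\le2\theta^{-2t}\omega,\qquad t\le T.$$

If all entries of a vector are at most $\gamma\le3/4$, then $\Phi_t$ multiplies each of them by at most $e^{-a(1-\gamma)}$. Under iteration, $\gamma$ tends to zero geometrically, and this factor tends to $e^{-a}<\theta^{-2}$. So there is $q=q(\theta)$ such that any $q$ steps multiply each entry of such a vector by at most $\theta^{-2q}$.

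Apply this to $\min\{g_t,\frac34\mathbf 1\}$. Since $\kappa\le1/2$, the remainder satisfies
$$(g_{t,i}-\tfrac34)_+\le(y_{t,i}-\tfrac14)_+\le y_{t,i}^2.$$
The Lipschitz bound then gives
$$\|g_{t+q}\|_1\le\theta^{-2q}\|g_t\|_1+2(1+b)^q\theta^{-2t}\omega.$$
Iterating $T/q$ times proves (b). ∎

*Proof of Theorem 1.* Choose a multiple $T$ of $q$ such that
$$\theta^{2T}/(16T)\ge6\mu^T,\qquad C_\theta T\theta^{-2T}\le\tfrac12\mu^{-T}.$$
Then choose $\lambda_0$ so that, for $\underline\lambda\ge\lambda_0$, the probability $p=a/\underline\lambda$ satisfies
$$pT(1+b)^{3T}\le\tfrac12\mu^{-T},\qquad e^{p-a}\le\theta^{-2}.$$
These choices depend only on $\mu$ and $\theta$. Put $s_0=4\mu^T(1+b)^{3T}$.

*Regular sizes.* Let $N>\bar\lambda$. We show that
$$\mathbb ED(S_T)\le\mu^{-T}D(S_0)\quad\text{if } s_0\le|S_0|\le\delta N\ \text{ or }\ |S_0|\ge(1-\delta)N.\tag{7}$$
In the first case, Lemmas 3 and 4(a) give $\mathbb E|S_T|\ge5\mu^T\omega$. By Chebyshev's inequality, the event $|S_T|<4\mu^T\omega$ has probability at most $(1+b)^{3T}/\omega$. Since always $|S_T|\ge\omega$,
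$$\mathbb ED(S_T)\le\frac1{4\mu^T\omega}+\frac{(1+b)^{3T}}{\omega^2}\le\frac1{2\mu^T\omega}\le\mu^{-T}D(S_0).$$
In the second case, Lemmas 3 and 4(b) give $N-\mathbb E|S_T|\le\mu^{-T}\omega$. Then (7) follows from $D(S_T)\le(N-|S_T|)/(N|S_0|)$.

*Remaining sizes.* We partition the remaining sizes below $N$ into at most $K$ intervals, with $K$ independent of $N$. Each interval will be left in one step with probability at least $1-\theta^{-2}$.

A single size is such an interval. Indeed, at least $\underline\lambda-1$ edges leave any nonempty proper subset, and all of them fail with probability at most $e^{p-a}$. We use single sizes below $s_0$.

If $\delta N<|S|<(1-\delta)N$, then $S$ has at least $\underline\lambda\delta N/(2\bar\lambda)$ outside neighbours. Each joins independently with probability at least $p$. Let $c=p\underline\lambda\delta/(4\bar\lambda)$. There is $N_0>\bar\lambda$ such that, for $N\ge N_0$, at least $cN$ of them join with probability at least $1-\theta^{-2}$. In this range we use half-open intervals of length at most $cN$.

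For $N<N_0$, we use single sizes throughout and do not need (7).

*Conclusion.* Let $j(S)$ be the number of intervals that contain a size at least $|S|$. Define $M>1$ by $1/M=1/\mu-\theta^{-2}$, and put
$$V(S)=M^{j(S)}D(S).$$
Then $V(S_t)$ never increases. If $|S_0|$ lies in one of the intervals,
$$\mathbb EV(S_1)\le(\theta^{-2}+1/M)V(S_0)=V(S_0)/\mu.$$
Otherwise, either $V(S_0)=0$ or (7) gives $\mathbb EV(S_T)\le\mu^{-T}V(S_0)$.

It follows by induction on $t$ that $\mathbb EV(S_t)\le\mu^{T-t}V(S_0)$ for all initial sets and graph sequences. This is trivial for $t\le T$. For larger $t$, condition on the first step or the first $T$ steps and use the Markov property. Hence $\mathbb ED(S_t)\le M^K\mu^{T-t}$. ∎

## Appendix B. Proof of Theorem 2

*Proof of (i).* Given $S_t=S$, let $y=\mathbf 1_S/|S|$. For each packet delivered from some $j\notin S$ to some $h\in S$, move mass $\kappa/|S|$ from $h$ to $j$. The resulting vector sums to one and is supported in $S_{t+1}$. Its mean is $(I-\kappa pL)y$, and its total variance is $2\kappa^2p(1-p)y^TLy$.

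By (1) and the convexity in $\lambda$ of the bracket in (4),
$$\mathbb E[D(S_{t+1})\mid S_t]\le D(S_t)/m_{\rm LMI}.$$
Lemma 1(i) now gives the second assertion.

For the first, let $\theta=\sqrt m$ and $c=p\underline\lambda/(\theta^2-1)\ge1$. For $\lambda\in[\underline\lambda,\bar\lambda]$, the number $x=p\lambda/c$ lies in $[\theta^2-1,(\theta+1)^2]$. Take $\kappa=\kappa_0/c$ with $\kappa_0=1/(\theta^2+\theta+1)$. The bracket in (4) is then at most $(1-\kappa_0x)^2+2\kappa_0^2x$. This convex function equals $\kappa_0^2(3\theta^2+4\theta+2)$ at both endpoints. Therefore
$$m_{\rm LMI}-1\ge\frac{(\theta^2-1)(\theta+1)^2}{3\theta^2+4\theta+2}\ge\frac{m-1}3.\qquad∎$$

For part (ii), we construct weighted graphs and round them.

**Lemma 5.** Let $L_w$ be the Laplacian of a graph with edge weights in $[0,1]$. There is an unweighted graph, using only edges of positive weight, whose Laplacian satisfies $\|L-L_w\|\le4\sqrt{2\|L_w\|}$.

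*Proof.* Kyng et al. (2020, Theorem 1.4) prove the following. For independent scalar random variables $\xi_e$ with finite support and vectors $u_e$, some outcome in the support satisfies
$$\Big\|\sum_e(\xi_e-\mathbb E\xi_e)u_eu_e^T\Big\|\le4\Big\|\sum_e\operatorname{Var}(\xi_e)(u_eu_e^T)^2\Big\|^{1/2}.$$
Take Bernoulli variables whose means are the weights, and let the $u_e$ be the signed incidence vectors, for which $(u_eu_e^T)^2=2u_eu_e^T$. ∎

*Proof of (ii).* We may assume $\bar J<\infty$, so that Lemma 1(ii) applies. Put $a'=\underline\lambda+\Delta/2$ and $b'=\bar\lambda-\Delta/2$. Then $a'<b'$.

*The packet-rate limit.* For large $N$, round the complete graph with weights $a'/N$. The result has its nonzero eigenvalues in $[\underline\lambda,\underline\lambda+\Delta]$. It is thus admissible, with degrees at most $\underline\lambda+\Delta$. Use it at all times. Then $\mathbb E|S_k^{i,k}|\le m_1^k$, and Jensen's inequality gives $\mathbb E[1/|S_k^{i,k}|]\ge m_1^{-k}$.

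For fixed $k$ and large $N$, at least half of all pairs $(i,j)$ are at distance greater than $2k$. Lemma 1(ii) and the identity
$$\frac1N\sum_i\|x^i-\bar x\|^2=\frac1{2N^2}\sum_{i,j}\|x^i-x^j\|^2$$
give $\bar J\ge\frac14(\rho^2/m_1)^k$ for every $k$. Hence $\bar J<\infty$ requires $\rho^2\le m_1$.

*The eigenvalue-ratio limit.* We use a moving bottleneck, an idea that also underlies the lower bounds of Dinitz et al. (2015) and Kovalev et al. (2021). Put
$$\ell=\frac{a'+b'}2,\qquad c=\frac{a'b'}\ell,\qquad\tau=\frac c{\ell-c}=m_2-1.$$
For an integer $s\ge c/\tau$, let $h=\lceil\tau s\rceil$. Partition the vertices into sets $U_1,U_2$ of size $s$, sets $H_1,H_2$ of size $h$, and a remainder $R$. Assign the following weights:

- $c/h\le1$ to every edge between $U_l$ and $H_l$, for $l=1,2$;
- $\ell/|R|$ to every edge inside $R$ or between $R$ and $H_1\cup H_2$;
- $0$ to all other edges.

Let $d=cs/h\le\ell-c$. The matrix
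$$Q=\begin{bmatrix}c&-\sqrt{cd}\\-\sqrt{cd}&d+\ell\end{bmatrix}$$
has determinant $a'b'$ and positive trace at most $a'+b'$. So its eigenvalues, and with them its diagonal entries, lie in $[a',b']$.

A vector that is supported on one part and sums to zero is an eigenvector of $L_w$, with eigenvalue $c$, $d+\ell$ or $\ell+2\ell h/|R|$. On vectors that are constant on each part, $L_w$ acts in an orthonormal basis as $\operatorname{diag}(Q,Q,0)$, up to an error of norm at most $\ell\sqrt{2h/|R|}+2\ell h/|R|$.

Consequently, there is an integer $K$, independent of $s$, such that the following holds for $|R|\ge Kh$. All weights are at most one, and all eigenvalues of $L_w$ on $\mathbf 1^\perp$ are within $\sqrt{\bar\lambda}/3$ of $[a',b']$. Since $4\sqrt2+1/3<6$, Lemma 5 yields an admissible graph in which all neighbours of $U_l$ lie in $H_l$.

Now fix $k$. Let $s_0=\lceil c/\tau\rceil$ and $s_{t+1}=s_t+\lceil\tau s_t\rceil$, so that $s_k\le(s_0+1/\tau)m_2^k$. Take $N=(K+2)s_k$ and two disjoint chains
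$$U_l^0\subset U_l^1\subset\dots\subset U_l^k,\qquad|U_l^t|=s_t,\qquad l=1,2.$$
For $0\le t<k$, use at time $k-t$ the graph above with $U_l=U_l^t$ and $H_l=U_l^{t+1}\setminus U_l^t$. At all other times, use any admissible graph.

For $i\in U_1^0$ and $j\in U_2^0$, every loss pattern gives $S_k^{i,k}\subseteq U_1^k$ and $S_k^{j,k}\subseteq U_2^k$. Lemma 1(ii) and $\|x^i-x^j\|^2\le2\|x^i-\bar x\|^2+2\|x^j-\bar x\|^2$ then yield
$$J\ge\frac{\rho^{2k}}{4s_k},\qquad\bar J\ge\frac{\rho^{2k}}{2(K+2)s_k^2}.$$
As $k\to\infty$, the first bound diverges if $\rho^2>m_2$, and the second diverges if $\rho^2>m_2^2$. ∎
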